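# A Polynomial-Time Learning Algorithm for Geodesic Classification with Outliers on Minor-Free Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract**

In geodesic classification, two classes of vertices of a graph are modeled by geodesically convex sets, and the samples that do not fit the model are outliers. We consider the piecewise model, in which the classes consist of $k$ pairwise disjoint convex groups that need not cover the graph. For edge-weighted graphs excluding a fixed minor, we give a randomized algorithm that takes independent samples from an arbitrary distribution and returns a classifier whose error, with high probability, exceeds the least possible fraction of outliers by at most $\varepsilon$. The running time is polynomial in the size of the graph, $k$ and $1/\varepsilon$. The number of samples is polynomial in $k$ and $1/\varepsilon$ and does not depend on the size of the graph. The classifier need not consist of convex groups. This freedom matters, since we also show that minimizing the number of outliers is NP-hard for two groups in an unweighted planar graph. The algorithm rests on a partition theorem: a random network of geodesics splits a minor-free graph into polynomially many cells, each of which meets a bounded number of groups outside a set of small expected measure.

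**Keywords:** classification. geodesic convexity. graph minors. agnostic learning.

## 1 Introduction

A classification method receives objects whose classes are known and must predict the classes of other objects. Prediction is possible only if the classes have some regular shape, and it is useful only if this shape is allowed to have exceptions. When the objects are the vertices of a similarity graph, a natural shape is a *geodesically convex* set, that is, a set containing all shortest paths between its vertices.

Araújo, Campêlo, Corrêa and Labbé [3, 4] built the *2-class geodesic classification problem* (2-GC) on this idea. It asks for the fewest samples, called outliers, whose removal separates the convex hulls of the two classes. They gave integer formulations, facets and branch-and-cut algorithms, and assessed the predictions experimentally. As further directions, they proposed edge-weighted graphs and piecewise separation, in which each class has several pairwise separated groups (see also [10]). Their work leads to a basic question. Can one predict as well as the best convex model does, with arbitrary outliers, from few samples and in polynomial time?

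Most known algorithms concern *halfspaces*, the convex sets with a convex complement. Deciding whether a halfspace separates two given sets is NP-complete [19], but polynomial in several graph classes [17]. Halfspaces of planar graphs can be listed in polynomial time [13]. For the convexity of induced paths, a halfspace with the fewest errors can be found in polynomial time [7]. Sokolov et al. [21] treat $K_h$-minor-free graphs in a model where the learner chooses the order of the vertices and sees each label after predicting it. If the labels are $M$ changes away from a halfspace, their algorithm makes at most $4M+O(h^4\log|V|)$ mistakes.

Convex groups that leave vertices uncovered form a *partial concept class* in the sense of Alon, Hanneke, Holzman and Moran [1]. The optimal number of samples for such classes was recently determined by Zou [24], but this theory does not supply a polynomial algorithm for our problem. The learners of [9, 24] need the minimum number of outliers of a sample, which we show to be NP-hard to compute on planar graphs. One can instead enumerate the covers of [2], whose size is bounded by $(1/\varepsilon)^{O(D\log(1/\varepsilon))}$ for VC dimension $D$. With $k\le|V|$ groups we have $D\ge k$. This bound is therefore exponential in $k$, and it is superpolynomial in $1/\varepsilon$ even for $k=2$.

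We answer the question affirmatively for every graph class with an excluded minor, for positive edge lengths and any number $k$ of pairwise disjoint groups (Theorem 3). The samples are independent, their distribution is arbitrary, and the error is within an additive $\varepsilon$ of the optimum. The algorithm uses polynomially more samples than that of [24], and its running time is polynomial in the size of the graph, $k$ and $1/\varepsilon$.

The proof has two parts. The first uses no labels and divides the graph into cells, in each of which only a bounded number of groups matter. The second classifies inside a cell. It shows that an approximate classifier can either be improved beyond the optimum or be replaced by a member of a polynomial list.

Section 2 states the problem and the main theorem. Section 3 contains the negative results for planar graphs. The partition is constructed in Section 4, and the classification algorithms are given in Section 5. Section 6 discusses what remains open.

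## 2 Geodesic Classification with Several Groups

### 2.1 Convexity in Sparse Graphs

Let $G=(V,E)$ be a connected graph with positive integer edge lengths, and let $|G|$ be its encoding size. A *geodesic* is a path of minimum length between its ends. The *hull* $H[S]$ is the smallest convex set containing $S$. It can be computed in polynomial time.

For $d\ge2$, we call $G$ *$d$-sparse* if every minor of $G$, taken as a simple graph, has a vertex of degree at most $d$. A minor with $p$ vertices then has at most $dp$ edges. Planar graphs are 5-sparse, and $K_h$-minor-free graphs are $O(h\sqrt{\log h})$-sparse [15, 22].

We fix one geodesic $P(u,v)$ for each pair of vertices. To do so, multiply all lengths by $2^{|E|}$ and add $2^{i-1}$ to the length of the $i$-th edge. Shortest paths become unique, and they are geodesics for the original lengths. By uniqueness, two chosen paths meet in a subpath of both. A convex set also meets each chosen path in a subpath. In both statements the subpath may be empty.

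The following is a variant of the Radon theorem of Duchet and Meyniel [11]; see also [21].

**Proposition 1.** *Any $2d+2$ vertices of a $d$-sparse graph include two disjoint pairs whose chosen paths meet.*

*Proof.* Suppose not. Name the vertices $x_1,\dots,x_{d+1},y_1,\dots,y_{d+1}$ and put $P_{ij}=P(x_i,y_j)$. Two of these paths can meet only if they share an index. Let $X_i$ be the set of vertices lying on at least two paths with first index $i$, and define $Y_j$ likewise for the second index.

The set $X_i$ is a union of initial segments of paths starting at $x_i$, so it is connected. The same holds for $Y_j$. A vertex of $X_i$ lies on no path with another first index, and symmetrically for $Y_j$. Hence all these sets are pairwise disjoint. The vertices of $P_{ij}$ outside $X_i\cup Y_j$ lie on no other path. We obtain a $K_{d+1,d+1}$ minor, whose minimum degree is $d+1$, a contradiction. □

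### 2.2 Problem Statement

An *example* is a pair $(v,c)\in V\times\{B,R\}$, where $c$ is a color, blue or red. A *classifier* is a map $f:V\to\{B,R\}$. Its *error* under a distribution $\mathcal D$ on examples is the probability that $f(v)\ne c$, and its *accuracy* is one minus its error.

**Definition 2 (Pattern).** *A $k$-pattern consists of $k$ pairwise disjoint, possibly empty, convex sets, called groups, each with a color. It explains the example $(v,c)$ if $v$ lies in a group of color $c$. All other examples are its outliers.*

Let $\mathrm{opt}_k(\mathcal D)$ be the least probability of an outlier over all $k$-patterns.

**Problem (Geodesic Classification from Random Samples).** *Given $G$, $k$, $\varepsilon$ and independent examples from an unknown distribution $\mathcal D$, find a classifier with error at most $\mathrm{opt}_k(\mathcal D)+\varepsilon$.*

In what follows, $\tilde O$ hides powers of the logarithms of the displayed parameters, and all polynomials denoted by $\mathrm{poly}$ have absolute degree.

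**Theorem 3.** *There is a randomized algorithm with the following property. Given $d$, a $d$-sparse graph $G$ with positive edge lengths, $k\ge1$ and $\varepsilon,\beta\in(0,1/2)$, it draws $\tilde O(d^{12}k^8\varepsilon^{-9})\log(1/\beta)$ independent examples from an arbitrary distribution $\mathcal D$. With probability at least $1-\beta$, it returns a classifier with error at most $\mathrm{opt}_k(\mathcal D)+\varepsilon$. Its running time is*

$$(d/\varepsilon)^{O(d^3\log d)}\cdot\mathrm{poly}\big(|G|,k,\log(1/\beta)\big).$$

For instance, suppose that every vertex has a hidden color and that the samples are uniformly random vertices. Let $\mathrm{OPT}$ be the minimum number of outliers of a $k$-pattern for the completely colored graph. The algorithm misclassifies at most $\mathrm{OPT}+\varepsilon|V|$ vertices, after seeing a number of colors that does not depend on $|V|$.

Two remarks explain the hypotheses. First, every vertex set of an unweighted complete graph is convex, so on such graphs $\Omega(|V|)$ samples are needed already for $k=2$. Thus Theorem 3 covers every minor-closed class for which the number of samples can be independent of $|V|$.

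Second, the separability used in [4] is slightly weaker than disjointness. An instance of 2-GC has blue, red and neutral vertices $V_B,V_R,V_N$. A pair $A_B\subseteq V_B$, $A_R\subseteq V_R$ is *linearly separable* if

$$H[A_B]\cap A_R=H[A_R]\cap A_B=H[A_B]\cap H[A_R]\cap V_N=\emptyset,$$

so the hulls may meet in discarded samples. No predictor can match the optimum under this convention. If the center of a star is a sample, discarding it makes every coloring of the leaves linearly separable, including a random one. We therefore require disjoint groups. The hardness result of the next section holds under both conventions.

## 3 The 2-GC Problem on Planar Graphs

In the Euclidean plane, the best two-group model is found by trying polynomially many lines. We show that planar graphs behave differently, because their convex sets encode the cliques and stable sets of arbitrary graphs.

### 3.1 Construction

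Let $\Gamma$ be a graph on $\{1,\dots,n\}$, $n\ge2$, and put $M=n^2$. The weighted graph $U_\Gamma$ has vertices $(i,j)$, $1\le i\le j\le n$. For all $i<j$, it has

- a horizontal edge from $(i,j-1)$ to $(i,j)$, of length $M+2i$;
- a vertical edge from $(i,j)$ to $(i+1,j)$, of length $M$;
- if $ij\in E(\Gamma)$, a diagonal edge from $(i,j-1)$ to $(i+1,j)$, of length $2M+2i-1$.

This is a plane graph with the *terminals* $u_i=(i,i)$ in order on its outer face.

**Proposition 4.** *For $i<j$, put $D_{ij}=(j-i)(2M+2i)$. The distance from $u_i$ to $u_j$ in $U_\Gamma$ is $D_{ij}-1$ if $ij\in E(\Gamma)$, and $D_{ij}$ otherwise.*

*Proof.* The path along row $i$ and column $j$ has length $D_{ij}$. Regard a diagonal as a horizontal step followed by a vertical one, with the horizontal step discounted by 1. Every step costs at least $M$, and $M>2i(j-i)$. So a geodesic has exactly $2(j-i)$ steps, each increasing a coordinate.

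A horizontal step in a row after row $i$ costs at least $M+2i+1$, even with the discount. At most one diagonal starts in row $i$. Hence the length is at least $D_{ij}-1$. Equality means that all horizontal steps are in row $i$ and that the last one is discounted. This is possible exactly when $ij\in E(\Gamma)$. □

Take $U_\Gamma$ and a mirror image of $U_{\bar\Gamma}$, where $\bar\Gamma$ is the complement of $\Gamma$. Denote the terminals of the latter by $u'_i$. Join a new vertex $w_i$ to $u_i$ and $u'_i$ by unit edges, and subdivide every other edge into unit edges. The result $G_\Gamma$ is an unweighted planar graph with $O(n^4)$ vertices. Let $U$ and $U'$ be the vertex sets of its two subdivided halves, and write $W_K=\{w_i:i\in K\}$.

**Proposition 5.** *If $K$ is a clique of $\Gamma$, then $U\cup W_K$ is convex. If $I$ is a stable set, then $U'\cup W_I$ is convex. If $i\ne j$ and $ij\notin E(\Gamma)$, then every geodesic from $w_i$ to $w_j$ has more than $n$ vertices in $U'$.*

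*Proof.* By Proposition 4, the best routes from $w_i$ to $w_j$ through $U$ and through $U'$ differ in length by exactly 1. The former is shorter if and only if $ij\in E(\Gamma)$.

Suppose that a geodesic with ends in $U\cup W_K$ leaves this set. Then it has a subpath from some $w_i$ to some $w_j$ through $U'$. If $i,j\in K$, the route through $U$ is shorter. If, say, $i\notin K$, then $w_i$ is not an end, so the geodesic also uses the edge $u_iw_i$. Going from $u_i$ to $w_j$ through $U$ then saves two edges and loses at most one. Both cases are contradictions. The statement for $I$ is symmetric.

Finally, a path from $w_i$ to $w_j$ that uses no edge inside $U'$ has all its inner vertices in $U$. If $ij\notin E(\Gamma)$, it is not a geodesic. So a geodesic crosses $U'$ between two terminals, which takes more than $M\ge n$ vertices. □

### 3.2 Complexity and Polyhedra

As in [4], let $P_1$ be the convex hull of the incidence vectors of the outlier sets of linearly separable pairs.

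**Theorem 6.** *The following statements hold for unweighted planar graphs.*

1. *Minimizing the number of outliers in 2-GC is NP-hard. So is computing $\mathrm{opt}_2(\mathcal D)$ for the uniform distribution on a given list of examples.*
2. *The vertex cover polytope of any graph on $n\ge2$ vertices is a face of $P_1$ for an instance with $O(n^4)$ vertices.*
3. *There are arbitrarily large graphs with the following property. If $\mathcal F$ is a family of vertex sets such that any two disjoint convex sets $C,C'$ satisfy $C\subseteq X\subseteq V\setminus C'$ for some $X\in\mathcal F$, then $|\mathcal F|\ge|V|^{(\log|V|)^{1-o(1)}}$.*

*Proof.* In $G_\Gamma$, take $V_B=\{w_1,\dots,w_n\}$, $V_R=U'$ and $V_N=U$. For a clique $K$, the sets $U\cup W_K$ and $U'$ are disjoint and convex, and they leave $n-|K|$ outliers. Keeping $w_i$ and $w_j$ in one blue group when $ij\notin E(\Gamma)$ creates more than $n$ red outliers. A pattern with only one color has at least $n$ outliers. Under both conventions, the minimum is therefore $n$ minus the clique number of $\Gamma$. This proves statement 1.

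The same argument shows that the face of $P_1$ with no red outliers is the vertex cover polytope of $\bar\Gamma$, which is statement 2.

For statement 3, Proposition 5 shows that the traces of $\mathcal F$ on $\{w_1,\dots,w_n\}$ separate every clique of $\Gamma$ from every stable set disjoint from it. For infinitely many $n$, there is a graph $\Gamma$ for which this requires $n^{(\log n)^{1-o(1)}}$ sets. This is the lower bound of [5] for the clique versus independent set problem, in the formulation of [6]; see also [18]. □

Apply statement 1 with $\varepsilon<1/|V|$. It follows that, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, Theorem 3 cannot be strengthened to return a 2-pattern with outlier probability at most $\mathrm{opt}_2(\mathcal D)+\varepsilon$.

## 4 A Partition into Cells with Few Groups

The result of this section removes the number of groups from the exponent of the running time. It is modeled on the random-sampling decompositions of computational geometry [8]. Here the sampled objects are geodesics, and the groups are unknown to the algorithm.

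**Theorem 7.** *Let $G$ be $d$-sparse, let $\mu$ be a distribution on $V$, and let $k\ge1$ and $\eta\in(0,1/2)$. From $\tilde O(d^9k^8\eta^{-7})$ independent draws from $\mu$, one can compute in time $\mathrm{poly}(|G|,d,k,1/\eta)$ a partition of $V$ into $\tilde O(d^9k^8\eta^{-6})$ cells with the following property. For any pairwise disjoint convex sets $C_1,\dots,C_k$ fixed in advance, there is a set $X\subseteq V$, depending on the draws, such that $\mathbb E\,\mu(X)\le5\eta$ and every cell meets at most $d+1$ of the sets $C_i\setminus X$.*

### 4.1 Construction

We use four samples, of sizes $n_1,\dots,n_4$. Put

$$\ell=dk+1,\qquad \delta=\frac{\eta}{(d+2)^2\ell^2},\qquad n_1=\lceil k/\eta\rceil.$$

In terms of $n_2$, put

$$m=n_1n_2,\qquad n_3=\lceil4km/\eta\rceil,\qquad p=m^2+2n_1n_3,\qquad n_4=\lceil dp/\eta\rceil.$$

Let $n_2$ be the least positive integer for which

$$(n_4+1)\,n_1\,e^{-\delta n_2/n_1}\le\eta.\tag{1}$$

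Since $n_4$ grows polynomially with $n_2$, we have $n_2=O((n_1/\delta)\log(dk/\eta))$. Consequently, $m=\tilde O(d^4k^4\eta^{-3})$ and $p=\tilde O(d^8k^8\eta^{-6})$.

**Algorithm 1: Partition into cells**

1. *Roots.* Draw $n_1$ vertices, called roots. The *fan* $T(v)$ of a vertex $v$ is the union of the paths $P(v,a)$ over all roots $a$.
2. *Network.* Draw $n_2$ vertices, and let $N$ be the set of vertices in their fans. For each $v\in V$ and each root $a$, the first vertex of $P(v,a)$ in $N$ is a *gate* of $v$. The *star* $\mathrm{st}(v)$ consists of the vertices that precede the gate on one of these paths.
3. *Pieces.* Let $\Pi_1,\dots,\Pi_m$ be the paths forming $N$. Delete from each $\Pi_i$ the vertices of the earlier paths, which leaves a collection of subpaths. Draw $n_3$ vertices, and cut the subpaths further so that each gate of a drawn vertex forms a subpath by itself. The resulting subpaths are the *pieces*. Let $\Phi(v)$ be the set of pieces containing a gate of $v$.
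4. *Centers.* Start with no centers and with the edgeless graph $J$ on the pieces. Call $v$ *free* if $\mathrm{st}(v)$ meets the star of no center and $\Phi(v)$ is not a clique of $J$. Draw $n_4$ vertices one at a time. Whenever the drawn vertex $v$ is free, make it a center and add to $J$ one missing edge inside $\Phi(v)$.
5. *Cells.* Order the pieces so that each has at most $d$ later neighbors in $J$. If $\mathrm{st}(v)$ meets the star of a center, put $v$ in the *star cell* of the first such center. Otherwise, put $v$ in the *piece cell* of the first piece of $\Phi(v)$.

All roots belong to $N$, so gates exist. If $v\in N$, its star is empty and its only gate is $v$. If $v\notin N$, its star is a connected subset of $T(v)\setminus N$ that contains $v$ and is adjacent to every gate of $v$.

Each earlier path meets $\Pi_i$ in a subpath, so the deletion in Step 3 leaves at most $i$ subpaths of $\Pi_i$. Isolating a gate adds at most two subpaths. Thus there are at most $p$ pieces, and they partition $N$.

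The stars of the centers are nonempty and pairwise disjoint. Contract each piece, and merge the star of each center into one end of the edge that it added. This shows that $J$ is a minor of $G$. (This contraction argument is a standard way of counting neighborhoods in sparse graphs; see [12].) Hence the order in Step 5 exists, there are at most $dp$ centers, and there are at most $(d+1)p$ cells. The bounds on the sample size and the running time are immediate.

### 4.2 Exceptional Vertices

Fix the groups $C_1,\dots,C_k$. A piece is *mixed* if it meets some group without being contained in it. A vertex $v$ is *exposed* if

$$\mu\{u:T(u)\cap\mathrm{st}(v)\ne\emptyset\}>\delta.$$

A vertex $v$ is *exceptional* if one of the following holds:

(E1) $v$ lies in a group that contains no root;

(E2) $v$ is exposed, or some center is exposed;

(E3) a gate of $v$ lies in a mixed piece;

(E4) $v$ is free at the end of Step 4.

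**Proposition 8.** *The expected measure of the exceptional vertices is at most $4\eta$.*

*Proof.* We show that each condition contributes at most $\eta$.

For (E1), the contribution is $\sum_i\mu(C_i)(1-\mu(C_i))^{n_1}\le k/n_1\le\eta$.

For (E2), fix the roots and a vertex $v$. Call an initial segment of $P(v,a)$ *heavy* if the vertices whose fans meet it have measure more than $\delta/n_1$. If $v$ is exposed, then for some root $a$ the part of $P(v,a)$ before the gate is heavy. The shortest heavy initial segment of this path then avoids $N$. That segment is determined before Step 2, and it avoids $N$ with probability at most $e^{-\delta n_2/n_1}$. So $v$ is exposed with probability at most $n_1e^{-\delta n_2/n_1}$. Apply this bound to a random vertex and to each of the $n_4$ draws of Step 4, and use (1).

For (E3), fix the outcome of Steps 1 and 2. Call an edge of $\Pi_i$ a *boundary edge* if some group contains exactly one of its ends. Each group meets $\Pi_i$ in a subpath, so $\Pi_i$ has at most $2k$ boundary edges. Every mixed piece is a subpath of some $\Pi_i$ that contains one of them.

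Fix $\Pi_i$, a boundary edge $e$, and one of the two components of $\Pi_i-e$. There are at most $4km$ such choices. For a vertex $u$, let $r(u)$ be the distance along this component from $e$ to the nearest gate of $u$ in it, or $\infty$ if there is none. A piece containing $e$ has at least two vertices, so it contains no gate of a vertex drawn in Step 3. If $v$ has a gate in this piece on the chosen side, then $r(v)<r(u)$ for all $n_3$ drawn vertices $u$. For a random $v$, this has probability at most $1/(n_3+1)$ by symmetry. The contribution is at most $4km/(n_3+1)\le\eta$.

For (E4), the set of free vertices only shrinks during Step 4. If its final measure has expectation $\varphi$, each draw becomes a center with probability at least $\varphi$. Thus $n_4\varphi\le dp$, and $\varphi\le\eta$. □

### 4.3 Groups in a Cell

**Proposition 9.** *The non-exceptional vertices of a piece cell meet at most $d+1$ groups.*

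*Proof.* Let $\pi$ be the piece that defines the cell. Let $\Psi$ consist of $\pi$ and its later neighbors in $J$, so $|\Psi|\le d+1$. Take a non-exceptional vertex $v\in C_i$ of the cell. Since $v$ is not free, $\Phi(v)$ is a clique of $J$. Its first piece is $\pi$, so $\Phi(v)\subseteq\Psi$.

The group $C_i$ contains a root $a$, and by convexity it contains the gate of $v$ on $P(v,a)$. The piece of this gate is not mixed, so it is contained in $C_i$. Each piece of $\Psi$ is contained in at most one group. □

For star cells, we show that too many groups in too many cells would give a dense minor. A *rainbow set* consists of $d+1$ non-exceptional vertices that lie in one star cell and in distinct groups.

**Proposition 10.** *For every outcome of Algorithm 1, some vertex set of measure at most $\eta$ meets all rainbow sets.*

*Proof.* We may assume that no center is exposed, since otherwise there are no rainbow sets. Give the rainbow sets $\tau$ weights $\omega(\tau)\ge0$ of maximum total $\Omega$, subject to

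$$\sum_{\tau\ni v}\omega(\tau)\le\mu(v),\qquad v\in V.\tag{2}$$

By maximality, the vertices for which (2) is tight meet every rainbow set. Their measure is at most $(d+1)\Omega$. By the choice of $\delta$, it suffices to prove that $\Omega\le\ell^2(d+2)\delta$.

Suppose otherwise. Draw rainbow sets $\tau_1,\dots,\tau_\ell$ independently, with probabilities $\omega/\Omega$. Let $Q_j$ be the union of the stars of the members of $\tau_j$ and of the center of their cell. Each member's star meets the center's star, so $Q_j$ is connected and contains $\tau_j$. It avoids $N$, so it contains no root.

None of the $d+2$ vertices defining $Q_j$ is exposed. Thus the vertices whose fans meet $Q_j$ have measure at most $(d+2)\delta$. By (2), for $j'\ne j$, the set $\tau_{j'}$ contains such a vertex with probability at most $(d+2)\delta/\Omega<1/\ell^2$. Hence there is an outcome in which

$$T(v)\cap Q_j=\emptyset\qquad\text{for all } j'\ne j\text{ and } v\in\tau_{j'}.\tag{3}$$

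The fan of a vertex in a star cell meets the star of its center. So (3) implies that the $\ell$ centers are distinct, and their stars are disjoint. Since $\mathrm{st}(v)\subseteq T(v)$, it follows from (3) that $Q_1,\dots,Q_\ell$ are pairwise disjoint.

Choose a root $a_i$ in each group $C_i$ that meets some $\tau_j$. For each $j$ and $v\in\tau_j\cap C_i$, follow $P(a_i,v)$ from $a_i$ and stop just before it first enters $Q_j$. Let $K_i$ be the union of these segments. It is connected and contained in $C_i$. By the stopping rule and (3), it avoids all of $Q_1,\dots,Q_\ell$.

The sets $K_i$ and $Q_j$ are therefore disjoint and connected, and each $Q_j$ is adjacent to at least $d+1$ sets $K_i$. They define a minor with at most $k+\ell$ vertices and at least

$$(d+1)\ell=d(k+\ell)+1$$

edges. This contradicts $d$-sparsity. □

Theorem 7 follows by taking $X$ to be the union of the exceptional vertices and the set in Proposition 10.

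## 5 Classification Algorithms

It remains to compete with $q=d+1$ groups inside each cell. By Theorem 6, we can rely neither on exact optimization nor on a polynomial list of separating cuts. Throughout this section, $G$ is $d$-sparse.

### 5.1 Feasible Colorings

A set of examples is *feasible* if some $q$-pattern explains all of them. Single examples are feasible, and so are subsets of feasible sets. We identify a coloring of $U\subseteq V$ with a set of examples, and let $F(U)$ be the set of feasible colorings of $U$.

Put $s=(2d+1)\binom q2$, and let $\Delta$ be the largest integer $u$ with $2^u\le2^q(uq^2)^s$. Then $s\le\Delta=O(d^3\log d)$.

**Proposition 11.** *For nonempty $U\subseteq V$, we have $|F(U)|\le2^q(|U|q^2)^s$, and $F(U)$ can be listed in time $(q|U|)^{O(s)}\mathrm{poly}(|G|)$. In particular, if all colorings of $U$ are feasible, then $|U|\le\Delta$.*

*Proof.* Call a map $U\to\{1,\dots,q\}$ *admissible* if its fibers have pairwise disjoint hulls. A coloring is feasible exactly when it is obtained by coloring the fibers of an admissible map.

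Suppose that each vertex of a set $U_0\subseteq U$ is given two distinct values, and that every choice of one value per vertex extends to an admissible map. If $|U_0|>s$, then $2d+2$ vertices have the same pair of values. Every bipartition of these vertices has disjoint hulls, contrary to Proposition 1. So $|U_0|\le s$. Natarajan's lemma [20, Lemma 29.4] states that a family of maps $U\to\{1,\dots,q\}$ with this property has at most $(|U|q^2)^s$ members. This gives the bound.

Restrictions of admissible maps are admissible. They can therefore be listed by adding the vertices of $U$ one at a time and computing hulls. □

We use the one-inclusion rule of Haussler, Littlestone and Warmuth [14], as applied to partial classes in [1]. Join two members of $F(U)$ if they differ at exactly one vertex. Since $F(U)$ has VC dimension at most $\Delta$, this graph has an orientation with all outdegrees at most $\Delta$ [14]. Such an orientation can be found by a flow computation. Fix one that depends only on $U$.

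For a feasible set $S$ with vertex set $U$, define the classifier $f_S$ as follows. On $U$, it agrees with $S$. For $v\notin U$, consider the two extensions of $S$ to $U\cup\{v\}$. If both are feasible, use the head of the arc between them. If only one is feasible, use that one. If neither is feasible, use blue.

If $S$ is feasible and $f_{S\setminus\{x\}}$ misclassifies $x\in S$, then an arc leaves $S$ in the direction of $x$. A repeated example is never misclassified when only one copy is left out. This gives the *leave-one-out property*:

(L) In a sequence of examples that form a feasible set, at most $\Delta$ terms are misclassified by the rule built from the other terms.

We need one more operation. For a classifier $g$ and a feasible set $S$, call a vertex $v$ *blocked* if $S\cup\{(v,g(v))\}$ is infeasible. The *repair* $g^S$ is obtained by reversing $g$ at all blocked vertices. Note that $g^\emptyset=g$.

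### 5.2 Classification Inside a Cell

Let $\lambda$ be the uniform distribution on a given nonempty list of examples, with repetitions allowed. In this subsection, $\mathrm{acc}$ denotes accuracy under $\lambda$.

We use two thinned versions of $\lambda$, in which a draw may be a *blank*. A draw from $\lambda_0$ is a draw from $\lambda$ that is replaced by a blank with probability $1/2$. A draw from $\lambda_g$ is a draw from $\lambda$ that is replaced by a blank if $g$ misclassifies it. For a sequence $Y$ of draws, put

$$g[Y]=\{(v,g(v)): v\text{ is the vertex of a nonblank term of }Y\}.$$

The algorithm has one round for each $t=128\Delta,256\Delta,512\Delta,\dots$, ending with the first $t$ such that $100\Delta/t\le\varepsilon$. For $\varepsilon<1/2$, every round has $t\le200\Delta/\varepsilon$. Let $\kappa$ be the number of rounds, and put $\rho_t=\lceil t\,e^{14\Delta}\ln(2\kappa/\beta)\rceil$.

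**Algorithm 2: Classification against $d+1$ groups**

Start with $\mathcal L=\{f_\emptyset\}$. In the round with parameter $t$, do the following.

1. *Branch.* Set $\mathcal G=\emptyset$ and repeat $\rho_t$ times. Draw $x_1,\dots,x_t$ from $\lambda$. For each $f\in\mathcal L$, list the sets $I\subseteq\{1,\dots,t\}$ that differ in at most $1600\Delta$ indices from $\{i:f\text{ is correct on }x_i\}$. Whenever $S=\{x_i:i\in I\}$ is feasible, add $f_S$ to $\mathcal G$.
2. *Repair.* For each $g\in\mathcal G$, repeat $\rho_t$ times. Choose $j\in\{0,\dots,t-1\}$ uniformly. Let $Y$ consist of $j$ draws from $\lambda_g$ and $t-1-j$ draws from $\lambda_0$. If $g[Y]$ is feasible, compute the repair $g^{g[Y]}$.
3. *Rebuild.* Set $\mathcal L=\emptyset$ and repeat $\rho_t$ times. Choose $i\in\{0,\dots,t-1\}$ uniformly and make $i$ draws from $\lambda_0$. Let $U$ be the set of their vertices, and add $f_S$ to $\mathcal L$ for all $S\in F(U)$.

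Return the most accurate classifier encountered.

Step 3 discards the previous list, so the branching does not accumulate from round to round. We must show that discarding it is harmless.

Fix a feasible set $Z$ with $\lambda(Z)$ maximum. Call a classifier $f$ *winning* if $\mathrm{acc}(f)\ge\lambda(Z)$. Let $\mathrm{miss}(f)$ be the measure of the examples in $Z$ that $f$ misclassifies. Let $\mathrm{extra}(f)$ be the measure of the examples outside $Z$ on which $f$ is correct. Then

$$\mathrm{acc}(f)=\lambda(Z)-\mathrm{miss}(f)+\mathrm{extra}(f).\tag{4}$$

In particular, $\mathrm{extra}(f)<\mathrm{miss}(f)$ unless $f$ is winning.

The next proposition is the key step. Its proof changes one draw at a time, in the manner of the reductions from learning to refutation [16, 23]. Zou [24] uses a different interpolation, over label noise, and also exploits the fact that uncovered examples count as errors.

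**Proposition 12.** *Let $t$ be the parameter of a round, and let $g$ be a non-winning classifier with $\mathrm{miss}(g)\le4\Delta/t$. Then at least one of the following events has probability at least $e^{-14\Delta}/t$:*

*(a) one repetition of Step 2 for $g$ produces a winning classifier;*

*(b) one repetition of Step 3 produces a classifier $f$ with $\mathrm{miss}(f)\le100\Delta/t$.*

*Proof.* Put $\alpha=4\Delta/t\le1/2$. For $0\le j\le t$, let $a_j$ be the probability that $g[Y]$ is feasible when $Y$ has $j$ draws from $\lambda_g$ and $t-j$ draws from $\lambda_0$. A draw from $\lambda_g$ is a blank or belongs to $Z$, except with probability $\mathrm{extra}(g)<\alpha$. Hence

$$a_t\ge(1-\alpha)^t\ge e^{-8\Delta}.\tag{5}$$

For $j<t$, let $Y$ now have $j$ draws from $\lambda_g$ and $t-1-j$ draws from $\lambda_0$, as in Step 2. Let $A$ be the event that $g[Y]$ is feasible. Let $b_j$ be the probability that $A$ occurs and the repair $g^{g[Y]}$ is winning.

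On $A$, let $r$ and $w$ be the measures of the examples at blocked vertices on which $g$ is right and wrong, respectively. One more draw from $\lambda_g$ destroys feasibility with probability $r$. One more draw from $\lambda_0$ does so with probability $(r+w)/2$. Therefore

$$a_{j+1}-a_j=\tfrac12\,\mathbb E\big[\mathbf 1_A\,(w-r)\big].$$

The difference $w-r$ is exactly the accuracy gained by the repair. By (4), $\mathrm{acc}(g)\ge\lambda(Z)-\alpha$, so this gain is less than $\alpha$ unless the repair is winning. It is always at most 1. Moreover, $\Pr(A)\le2a_j$, because a draw from $\lambda_0$ is a blank with probability $1/2$. We obtain

$$a_{j+1}\le(1+\alpha)a_j+b_j/2.$$

Iterating this inequality and using (5) and $(1+\alpha)^t\le e^{4\Delta}$, we get

$$a_0+\frac12\sum_{j<t}b_j\ge e^{-12\Delta}.$$

If $\sum_jb_j\ge e^{-12\Delta}$, then (a) has the required probability. So assume that $a_0\ge e^{-12\Delta}/2\ge e^{-13\Delta}$.

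Let $\varphi_i$ be the probability that $g[Y]$ is feasible when $Y$ has $i$ draws from $\lambda_0$. This sequence is nonincreasing, and $\varphi_t=a_0$. The product of the ratios $\varphi_{i+1}/\varphi_i$ over $t/2\le i<t$ is at least $e^{-13\Delta}$. Thus some $i$ in this range satisfies

$$\varphi_{i+1}/\varphi_i\ge e^{-26\Delta/t}\ge1-26\Delta/t.$$

Let $Y$ have $i$ draws from $\lambda_0$. When $g[Y]$ is feasible, put $f=f_{g[Y]}$, and let $\theta$ be the measure of the examples at whose vertices $f$ and $g$ differ.

Make one more draw from $\lambda_0$. Consider the event that $g[Y]$ is feasible, the new draw is not a blank, and $f$ and $g$ differ at its vertex. Its probability is $\frac12\varphi_i\,\mathbb E[\theta\mid g[Y]\text{ feasible}]$. In this event, either the new draw destroys feasibility, or it is a leave-one-out error in a feasible sequence colored by $g$. By (L) and the symmetry of the $i+1$ draws, the probability is at most

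$$(\varphi_i-\varphi_{i+1})+\varphi_{i+1}\frac{\Delta}{i+1}\le\frac{28\Delta}{t}\,\varphi_i.$$

So the conditional expectation of $\theta$ is at most $56\Delta/t$. By Markov's inequality, $g[Y]$ is feasible and $\theta\le96\Delta/t$ with probability at least $\frac5{12}\varphi_i\ge e^{-14\Delta}$. In that case,

$$\mathrm{miss}(f)\le\mathrm{miss}(g)+\theta\le100\Delta/t.$$

Step 3 chooses this $i$ with probability $1/t$, and it tries every feasible coloring of the drawn vertices, including $g[Y]$. Thus (b) has the required probability. □

**Theorem 13.** *Let $G$ be $d$-sparse and $\varepsilon,\beta\in(0,1/2)$. On a list of $n$ examples, Algorithm 2 runs in time $(d/\varepsilon)^{O(\Delta)}\mathrm{poly}(|G|,n,\log(1/\beta))$. With probability at least $1-\beta$, its output has accuracy at least $\lambda(Z)-\varepsilon$. The output always has the form $(f_S)^{S'}$, where $S$ and $S'$ are feasible colorings of at most $200\Delta/\varepsilon$ vertices each, all occurring in the list.*

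*Proof.* We maintain the following invariant. After the round with parameter $t$, either a winning classifier has been encountered, or some $f\in\mathcal L$ has $\mathrm{miss}(f)\le100\Delta/t$.

Consider a round, and suppose that no winning classifier has been encountered before it. Then some $f\in\mathcal L$ has $\mathrm{miss}(f)\le200\Delta/t$. This is trivial in the first round, and follows from the invariant afterwards. By (4), $\mathrm{miss}(f)+\mathrm{extra}(f)\le400\Delta/t$.

In one repetition of Step 1, let $I=\{i:x_i\in Z\}$. The corresponding set $S$ is feasible. The expected number of indices in which $I$ differs from $\{i:f\text{ is correct on }x_i\}$ is at most $400\Delta$. So $I$ is listed with probability at least $3/4$.

Apply (L) to those among $t+1$ independent draws that lie in $Z$. By symmetry, $\mathbb E\,\mathrm{miss}(f_S)\le\Delta/(t+1)$. So $\mathrm{miss}(f_S)\le4\Delta/t$ with probability at least $3/4$.

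Each repetition thus adds to $\mathcal G$ a classifier $g$ with $\mathrm{miss}(g)\le4\Delta/t$ with probability at least $1/2$. All repetitions fail with probability at most $\beta/(2\kappa)$. Fix such a $g$. If it is winning, the invariant holds. Otherwise, by Proposition 12 and the choice of $\rho_t$, Steps 2 and 3 establish the invariant except with probability $\beta/(2\kappa)$. After the last round, (4) gives the stated accuracy.

The form of the output is clear from the algorithm. For the running time, Proposition 11 gives $|\mathcal L|\le\rho_t2^q(tq^2)^s$ throughout the round with parameter $t$. Also, $|\mathcal G|$ is at most this bound times $\rho_t(t+1)^{1600\Delta}$. Each feasibility test and each value of a classifier takes time $(qt)^{O(s)}\mathrm{poly}(|G|)$. The bound follows from $s\le\Delta$ and $t\le200\Delta/\varepsilon$. □

### 5.3 Classification of the Whole Graph

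Let $\mu$ be the distribution of the vertex of an example drawn from $\mathcal D$.

**Algorithm 3: Geodesic classification**

1. Run Algorithm 1 with $\eta=\varepsilon/200$, ignoring the colors of the examples. Let $M$ be the number of cells, and put $L=2M\lceil800\Delta/\varepsilon\rceil$.
2. Draw $n=\lceil cL\varepsilon^{-2}\ln(L/\varepsilon)\rceil$ new examples, where $c$ is a sufficiently large absolute constant.
3. For each cell, run Algorithm 2 in $G$ on the new examples whose vertices lie in that cell, with parameters $\varepsilon/4$ and $1/(10M)$. If there are none, take $f_\emptyset$.
4. Return the classifier $f$ that agrees on each cell with the classifier found for it.

*Proof of Theorem 3.* Fix an optimal $k$-pattern for $\mathcal D$, and apply Theorem 7 to its groups. By Markov's inequality, $\mu(X)\le\varepsilon/4$ with probability at least $9/10$. Condition on such an outcome of Step 1.

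Let $Z^*$ be the set of examples explained by the pattern whose vertices lie outside $X$. Then

$$\mathcal D(Z^*)\ge1-\mathrm{opt}_k(\mathcal D)-\varepsilon/4.$$

By Hoeffding's inequality, with probability at least $9/10$, the fraction of new examples in $Z^*$ is at least $\mathcal D(Z^*)-\varepsilon/4$.

The part of $Z^*$ in any one cell is explained by at most $d+1$ groups, so it is feasible. With probability at least $9/10$, all runs of Algorithm 2 succeed. We then add the guarantees of Theorem 13 over the cells, weighted by their numbers of examples. The accuracy of $f$ on the new examples is at least

$$1-\mathrm{opt}_k(\mathcal D)-3\varepsilon/4.\tag{6}$$

We pass to the accuracy under $\mathcal D$ by the usual compression argument [20, Chapter 30]. By Theorem 13, $f$ is determined by the partition and a word of length $L$, with two blocks for each cell. Each letter is either a padding symbol or the index of a new example together with a color. There are $(2n+1)^L$ words.

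For a fixed word, the classifier that it describes, if any, is independent of the examples that it does not mention. There are at least $n-L$ of these. The accuracy on them exceeds the accuracy under $\mathcal D$ by more than $\varepsilon/8$ with probability at most $e^{-(n-L)\varepsilon^2/32}$. For large $c$, we have

$$(2n+1)^Le^{-(n-L)\varepsilon^2/32}\le1/10\qquad\text{and}\qquad L/n\le\varepsilon/8.$$

So, with probability at least $9/10$, the accuracy of $f$ under $\mathcal D$ is at least its accuracy on all new examples minus $\varepsilon/4$. With (6), this shows that $f$ has error at most $\mathrm{opt}_k(\mathcal D)+\varepsilon$ with probability at least $3/5$.

Since $M=\tilde O(d^9k^8\varepsilon^{-6})$ and $\Delta=O(d^3\log d)$, the number of examples is $\tilde O(d^{12}k^8\varepsilon^{-9})$. The running time follows from Theorems 7 and 13.

To reach confidence $1-\beta$, run Algorithm 3 independently $O(\log(1/\beta))$ times with $\varepsilon/2$ in place of $\varepsilon$. Estimate the errors of the outputs within $\varepsilon/4$ from $O(\varepsilon^{-2}\log(1/\beta))$ further examples, and return the best one. □

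## 6 Concluding Remarks

On planar graphs, finding the best convex model is NP-hard already for two groups. Predicting within $\varepsilon$ of its error takes polynomial time, for any number of pairwise disjoint groups and on every class with a fixed excluded minor. The second statement covers both the piecewise and the edge-weighted variants proposed in [4], provided that the groups are disjoint and the samples are independent.

The exponents are large. We have not tried to optimize them, and we do not claim that the algorithm competes in practice with branch-and-cut.

Three questions remain. The first is whether polynomial time is compatible with a number of samples nearly linear in $k/\varepsilon^2$. The second is whether the exponent of $1/\varepsilon$ in the running time can be made independent of $d$, as the exponents of $k$ and $|G|$ already are. The third is whether groups of the same color may be allowed to overlap. Propositions 9 and 10 use the disjointness of all groups, so this variant would need a different partition theorem.
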